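# The attainable saving in a production-transportation problem with stochastic demand on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the production-transportation problem of Holmberg and Tuy it is feasible to produce nothing. We ask what fraction of the largest possible saving over this plan can be secured efficiently, with hard capacities and arbitrarily thin profit margins. For piecewise linear data we obtain the fraction 1/120 in polynomial time on planar networks, and Ω(1/(h√log h)) on networks with no $K_h$ minor. The method rounds the standard linear relaxation, whose worst-case gap on such networks we show to be Θ(h√log h). For general cost functions the same fractions hold up to an additive error ε, in pseudo-polynomial time. In the Euclidean plane any fraction below 1 is reached, again up to ε, in time quasi-polynomial in the number of sites and the data range divided by ε. In three dimensions no constant fraction is possible unless P = NP.

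**Key words.** transportation – concave costs – capacitated facility location – graph minors – approximation algorithms

## 1. Introduction

Holmberg and Tuy [15] study factories with limited capacities and concave production costs that ship to customers with stochastic demand. Unmet demand is charged a penalty, so closing every factory is feasible. In three of their test problems it is even optimal.

Their method measures accuracy relative to total cost, much of which may be a penalty that no plan can avoid. By the data of their small example, producing nothing costs about 14616. The first incumbent costs 13972 and the final solution 12645. Thus the first incumbent is only 10.5% dearer than the final solution, but achieves only a third of its saving.

We therefore ask: *can a fixed fraction of the best possible saving be guaranteed?* The saving may be a small difference of large numbers, so guarantees for total cost say nothing about it. Known guarantees for net profit in capacitated location deteriorate with the profit margin [12].

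The answer depends on the geometry of the transportation costs.

- On every class of networks excluding a fixed minor, and in the Euclidean plane, a constant fraction can be found (Theorem 1). This takes polynomial time for piecewise linear data on a network. In general it takes an additive error and pseudo-polynomial time.
- In the Euclidean plane, the setting of the tests in [15], the fraction can be brought arbitrarily close to 1, with an additive error and in time quasi-polynomial in the size of a discretization (Theorem 2).
- The dependence on the excluded minor is the best possible for the relaxation used (Theorem 3).
- In three dimensions the problem is as hard to approximate as independent set (Theorem 4).

Section 2 states the problem. Section 3 describes the rounding method, and Section 4 proves its guarantee. Section 5 treats the Euclidean plane. Earlier work is discussed in Section 6, and Section 7 contains an example and the lower bounds.

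## 2. The problem

There are $m$ factories and $n$ customers. A *plan* is a matrix $x\ge0$ with outputs $z_i=\sum_jx_{ij}\le S_i$ and deliveries $y_j=\sum_ix_{ij}$. The production cost $g_i$ is lower semicontinuous and nondecreasing, with $g_i(0)=0$. The expected shortage and holding cost $f_j$ is convex, with slopes at least $-\xi$, where $\xi>0$ bounds the unit shortage costs. Put $u_j(y)=f_j(0)-f_j(y)$. The problem of [15] is equivalent to maximizing the *saving* over all plans:

$$\sigma^*=\max\ \sum_j u_j(y_j)-\sum_i g_i(z_i)-\sum_{i,j}c_{ij}x_{ij}.\qquad[\mathrm P]$$

Except in Theorem 4, factories and customers are placed at nodes of a connected graph $G$, and $c_{ij}$ is the length of a shortest path from $i$ to $j$. Edge lengths are nonnegative and may depend on the direction.

We say that $G$ has *density* $\kappa\ge1$ if each of its simple minors has at most $\kappa$ times as many edges as vertices. Planar graphs have density 3, and graphs with no $K_h$ minor have density $O(h\sqrt{\log h})$ [16, 23]. Euclidean distances in the plane are a planar case: draw all segments from factories to customers and make the crossings nodes.

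We work with a finite model. Factory $i$ has a set $B_i$ of *options*. Option $b$ has a capacity $U_b$, a fixed charge $r_b\ge0$ and a unit cost $\rho_b$. Each customer has a set of *lots*, and lot $s$ has a size $D_s>0$ and a unit value $u_s$. If $b\in B_i$ and $s$ belongs to customer $j$, put $c_{bs}=c_{ij}$ and $p_{bs}=u_s-\rho_b-c_{bs}$. The model is

$$
\begin{aligned}
\max\ &\textstyle\sum_{b,s}D_sp_{bs}x_{bs}-\sum_br_b\lambda_b&&\qquad[\mathrm Q]\\
\text{s.t. }&\textstyle\sum_bx_{bs}\le1\quad\forall s&&(1)\\
&\textstyle\sum_sD_sx_{bs}\le U_b\lambda_b\quad\forall b&&(2)\\
&\textstyle\sum_{b\in B_i}\lambda_b\le1\quad\forall i&&(3)\\
&0\le x_{bs}\le\lambda_b\quad\forall b,s&&(4)\\
&\lambda_b\in\{0,1\}\quad\forall b.
\end{aligned}
$$

Let [LP] be the relaxation with $\lambda\ge0$, and let $V$ be its optimal value. This is the standard relaxation of capacitated facility location. Write $S_{TOT}=\sum_iS_i$.

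**Proposition 1.** *(a) If every $f_j$ is piecewise linear, and every $g_i$ is concave and piecewise linear on $(0,S_i]$, then [P] is equivalent to an instance of [Q] with one lot or option per piece.*

*(b) In general, let $\varepsilon>0$ and $M=\xi S_{TOT}/\varepsilon$. There is an instance of [Q] with optimal value at least $\sigma^*-\varepsilon$, each of whose solutions gives a plan that saves at least its value. Its number of lots and options is polynomial in $m,n,M$. All lots have one size $\ell$, and all capacities are multiples of $\ell$.*

*Proof.* (a) For $z>0$, $g_i(z)$ is the minimum of its pieces $r_b+\rho_bz$, and $r_b\ge0$. Take these as options, with $U_b=S_i$. Take the linear pieces of $u_j$ on $[0,S_{TOT}]$ as lots. Since $u_j$ is concave, it is best to fill them in their natural order.

(b) Let $\ell=\varepsilon/(mn\xi)$. For each positive integer $k$ with $k\ell\le S_i$, give factory $i$ an option with capacity $k\ell$, fixed charge $g_i(k\ell)$ and unit cost 0. The lots are the pieces of the interpolant of $u_j$ at the multiples of $\ell$ in $[0,S_{TOT}]$. This overestimates $g_i$ and underestimates $u_j$, and is exact at multiples of $\ell$. Rounding each entry of an optimal plan down to a multiple of $\ell$ loses at most $mn\ell\xi=\varepsilon$. □

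Case (a) includes fixed charges together with finitely many demand scenarios. There we take the data to be rational. In case (b) we assume that the functions and edge lengths can be evaluated efficiently to any accuracy. Rounding values down and costs up then only enlarges $\varepsilon$ by a constant factor.

## 3. Solution method

The usual way of rounding a packing problem is to sample and then discard some of the overlaps. Two things obstruct it here. A factory that loses even a small part of its sales may become unprofitable. Also, capacities force factories to divide customers among themselves, in a way that need not reflect the geometry. We therefore split the sales of each option into a *core*, which has geometric structure, and a *fringe*, in which lost sales can be replaced.

Solve [LP], and let $D_sw_s$, $\theta_b$ and $\mu_i$ be optimal nonnegative multipliers of (1), (2) and (3). Fix the optimal $\lambda$ and delete the options with $\lambda_b=0$. Write $x_{bs}=\lambda_ba_{bs}$, and choose $a$ by solving

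$$\min\Big\{\sum_{b,s}\lambda_bD_sa_{bs}^2:\ (x,\lambda)\text{ satisfies (1)–(4) and has value at least }V\Big\}.\qquad[\mathrm{QP}]$$

Put $\pi_b=\sum_sD_sp_{bs}a_{bs}-r_b$, so that $\sum_b\lambda_b\pi_b=V$.

**Proposition 2.** *We have $\pi_b\ge\sum_sD_sw_sa_{bs}\ge0$. If $0<a_{bs}<1$, then $p_{bs}=w_s+\theta_b$.*

*Proof.* The solution $(x,\lambda)$ is optimal for [LP], so it maximizes the Lagrangian over the cone (4). The terms of the Lagrangian that involve $b\in B_i$ are

$$\lambda_b\Big[\sum_sD_s(p_{bs}-w_s-\theta_b)a_{bs}+\theta_bU_b-r_b-\mu_i\Big].$$

Varying $a_{bs}$ gives the second assertion. Varying $\lambda_b>0$ shows that the bracket is zero. Complementary slackness gives $\theta_bU_b=\theta_b\sum_sD_sa_{bs}$. Hence $\pi_b=\mu_i+\sum_sD_sw_sa_{bs}$. □

**Definition 1.** Let $\tau=4/5$. The *core* of $b$ is the set of lots with $a_{bs}\ge\tau$. Its *fringe* $T_b$ is the set of lots with $0<a_{bs}<\tau$. Two different options *conflict* if their cores meet. Put

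$$N(s)=\{b:a_{bs}\ge\tau\},\qquad \bar a_{bs}=\min\{1,a_{bs}/\tau\},\qquad F_b=\sum_{s\in T_b}D_sa_{bs}.$$

By (1), for every lot $s$,

$$\sum_{b\in N(s)}\lambda_b\le\sum_b\lambda_b\bar a_{bs}\le1/\tau.\tag{5}$$

The purpose of [QP] is the following property.

**Proposition 3.** *There are $\gamma\ge0$ and real numbers $t_b,t'_s$ such that $N(s)=\{b:t_b+\gamma c_{bs}\le t'_s\}$ for all $s$.*

*Proof.* The constraints of [QP] are linear, so multipliers exist. Halve the objective. Let $\gamma$ be the multiplier of the value constraint, $D_s\omega_s$ that of (1), and $\zeta_b$ that of (2). Then $a_{bs}$ minimizes $a^2/2-(\gamma p_{bs}-\omega_s-\zeta_b)a$ over $[0,1]$. So $a_{bs}\ge\tau$ exactly when $\gamma p_{bs}-\omega_s-\zeta_b\ge\tau$. Take $t_b=\gamma\rho_b+\zeta_b$ and $t'_s=\gamma u_s-\omega_s-\tau$. □

Order the options from last to first, as follows. Among those not yet placed, take one for which the unplaced options conflicting with it have the smallest total $\lambda$. Put it in the last free position.

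For $b'\ne b$, let $I(b,b')=1$ if $b'$ belongs to the same factory as $b$, or comes earlier than $b$ and conflicts with it. Otherwise let $I(b,b')=0$. Define the *damage* done to $b$ by $b'$ as

$$d(b,b')=\pi_bI(b,b')+\sum_{s\in T_b}\Big(\frac{\pi_b}{(1-\tau)F_b}+w_s\Big)D_sa_{bs}\bar a_{b's}.$$

For a set $R$ of options put

$$\Phi(R)=\sum_{b\in R}\Big(\pi_b-\sum_{b'\in R\setminus\{b\}}d(b,b')\Big).$$

**Algorithm 1.**

(i) Solve [LP] and [QP]. Compute the order and the damages.

(ii) Put $\Delta=7\kappa+9$ and $q_b=\lambda_b/(2\Delta)$. The function $\sum_bq_b\pi_b-\sum_{b\ne b'}q_bq_{b'}d(b,b')$ is affine in each $q_b$. Move the $q_b$ to 0 or 1, one at a time, without decreasing it. Let $R=\{b:q_b=1\}$.

(iii) For $b\in R$ put $\Lambda_{bs}=\sum_{b'\in R\setminus\{b\}}\bar a_{b's}$. Open $b$ if $I(b,b')=0$ for all $b'\in R\setminus\{b\}$ and

$$\sum_{s\in T_b}D_sa_{bs}\Lambda_{bs}\le(1-\tau)F_b.\tag{6}$$

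(iv) An open option $b$ supplies the fraction $a'_{bs}=a_{bs}$ of each lot outside its fringe. On its fringe it supplies $a'_{bs}=\beta_ba_{bs}(1-\Lambda_{bs})_+$, where $\beta_b$ is chosen so that $\sum_{s\in T_b}D_sa'_{bs}=F_b$.

## 4. Performance guarantee

The *site* of an option is the node of its factory. Given $\gamma\ge0$ and numbers $t_b$, let $\phi_b(v)$ be $t_b$ plus $\gamma$ times the distance from the site of $b$ to the node $v$. A *threshold set* is a set of the form $\{b:\phi_b(v)\le t\}$. By Proposition 3, every $N(s)$ is a threshold set.

**Lemma 1.** *For any set $R$ of options, at most $\kappa|R|$ two-element sets are intersections of $R$ with a threshold set.*

*Proof.* At each node $v$, rank the members of $R$ by $\phi_b(v)$, breaking ties by a fixed order. The first one *owns* $v$. Suppose that $v'$ lies on a shortest path from the site of $b$ to $v$. By the triangle inequality, any option ranked before $b$ at $v'$ is also ranked before $b$ at $v$. In particular, the cell of nodes owned by $b$ is either empty, or connected and contains the site of $b$.

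If the cell of $b$ is empty, the owner of its site is ranked before $b$ everywhere. That owner lies in every threshold set containing $b$. So $b$ belongs to at most one of the pairs being counted.

Now let $\{b,b'\}$ be a pair obtained at $v$, with both cells nonempty and $b$ ranked first. Then $b$ owns $v$. Every node on a shortest path from the site of $b'$ to $v$ is owned by $b'$ or by an option ranked before $b'$ at $v$, and the only such option is $b$. So the two cells are adjacent. These pairs are therefore edges of the minor obtained by contracting the nonempty cells. Since $\kappa\ge1$, the bound follows. □

**Lemma 2.** *For every $b$ we have $\sum_{b'\ne b}\lambda_{b'}d(b,b')\le\Delta\pi_b$.*

*Proof.* Let $A$ be any set of options, and write $\lambda(A)=\sum_{b\in A}\lambda_b$. Include each $b\in A$ in a random set $R$, independently, with probability $1-e^{-\tau\lambda_b}$. Then $E|R|\le\tau\lambda(A)$. If $b,b'\in A\cap N(s)$ are different, (5) gives

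$$\Pr\big(R\cap N(s)=\{b,b'\}\big)=(e^{\tau\lambda_b}-1)(e^{\tau\lambda_{b'}}-1)\,e^{-\tau\lambda(A\cap N(s))}\ge\tau^2\lambda_b\lambda_{b'}/e.$$

By Lemma 1, the sum of $\lambda_b\lambda_{b'}$ over the unordered conflicting pairs in $A$ is at most $e\kappa\lambda(A)/\tau$. So, if $A$ is nonempty, some member conflicts with members of total weight at most $2e\kappa/\tau$. By the construction of the order and by (3),

$$\sum_{b'\neq b}\lambda_{b'}I(b,b')\le1+2e\kappa/\tau.$$

Applying (5) and Proposition 2 to the fringe terms, we obtain

$$\sum_{b'\ne b}\lambda_{b'}d(b,b')\le\pi_b\Big(1+\frac{2e\kappa}\tau+\frac1{\tau(1-\tau)}+\frac1\tau\Big)=(2.5e\kappa+8.5)\,\pi_b\le\Delta\pi_b.\qquad\square$$

**Lemma 3.** *Steps (iii) and (iv) give a feasible solution of [Q] with value at least $\Phi(R)$.*

*Proof.* Let $b$ be open. If its fringe is nonempty, (6) shows that $\sum_{s\in T_b}D_sa_{bs}(1-\Lambda_{bs})_+$ lies between $\tau F_b$ and $F_b$. Hence $1\le\beta_b\le1/\tau$, and

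$$a_{bs}(1-\Lambda_{bs})\le a'_{bs}\le\bar a_{bs}(1-\Lambda_{bs})_+\qquad(s\in T_b).\tag{7}$$

The output of $b$ is unchanged, so (2) holds. Constraints (3) and (4) are clear.

To check (1), fix a lot $s$. Suppose that $s$ is in the core of an open option $b$. Open options do not conflict, so $s$ is in no other open core. Since $\bar a_{bs}=1$, every other open option $b'$ has $\Lambda_{b's}\ge1$ and supplies nothing to $s$.

If $s$ is in no open core, then by (7) the total fraction supplied is at most

$$\sum_{b\in R}\bar a_{bs}\prod_{b'\in R\setminus\{b\}}(1-\bar a_{b's}).$$

This is the probability that exactly one of a family of independent events occurs, so it is at most 1.

It remains to estimate the value. If $b\in R$ is not opened, its total damage is at least $\pi_b$, so its term in $\Phi(R)$ is not positive. If $b$ is opened, then $p_{bs}=w_s+\theta_b$ on its fringe, and the volume of the fringe is unchanged. So $b$ earns

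$$\pi_b+\sum_{s\in T_b}D_sw_s(a'_{bs}-a_{bs})\ge\pi_b-\sum_{s\in T_b}D_sw_sa_{bs}\Lambda_{bs}$$

by (7). This is at least its term in $\Phi(R)$. □

**Theorem 1.** *On a network of density $\kappa$, Algorithm 1 finds in polynomial time a solution of [Q] with value at least $V/(28\kappa+36)$. Consequently:*

*(a) Under the assumptions of Proposition 1(a), a plan saving at least $\sigma^*/(28\kappa+36)$ can be found in polynomial time.*

*(b) In general, a plan saving at least $\sigma^*/(28\kappa+36)-\varepsilon$ can be found in time polynomial in the input length and $M=\xi S_{TOT}/\varepsilon$.*

*The factor is 120 for planar networks and, in (b), for the Euclidean plane.*

*Proof.* By Lemma 2, the function in step (ii) has initial value at least $V/(2\Delta)-\Delta V/(4\Delta^2)=V/(4\Delta)$. Its final value is $\Phi(R)$. Now apply Lemma 3 and Proposition 1. Linear and convex quadratic programs can be solved exactly in polynomial time [17], and the other steps are elementary. □

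*Remark 1.* Part (b) does not use concavity of $g_i$, so it also covers staircase costs.

*Remark 2.* The additive error is unavoidable when $g_i$ is known only through its values. Take $m=n=1$, $c_{11}=0$ and $u_1(y)=2y-y^2$ on $[0,1]$. Let $g_1=u_1$, except on a hidden interval of length $\ell$, where $g_1$ is the chord of $u_1$. Then $\sigma^*=\ell^2/4$, but finding any positive saving takes $\Omega(1/\ell)$ evaluations.

## 5. An approximation scheme in the plane

**Theorem 2.** *Suppose that the $c_{ij}$ are Euclidean distances in the plane, and let $0<\eta<1$ and $\varepsilon>0$. A plan saving at least $(1-\eta)\sigma^*-\varepsilon$ can be found in time $N^{(\eta^{-1}\log 2m)^{O(1)}}$, where $N$ is polynomial in the input length and $M=\xi S_{TOT}/\varepsilon$.*

Apply Proposition 1(b), and take the lot size as the unit of quantity. Move the factories and the individual lots slightly, to distinct points of a fine grid with no three collinear. This changes the value of each plan by $O(\varepsilon)$. Let $N$ bound the numbers of points and options, and the capacities.

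Since the capacities are integers, [Q] has an optimal solution in which every lot is served by one option or not at all. Fix such a solution. In this section $O$ is its set of open options, $\pi_b$ is the profit of $b\in O$, and $P_b$ is its location. We may assume that every $\pi_b$ is positive, so every $b\in O$ serves some lot. The *star* of $b$ is the union of the segments from $P_b$ to its lots.

The assignment minimizes total distance for the given outputs and the given set of served lots. By duality there are numbers $t_b$ such that each served lot $v$ is served by a minimizer of $\phi_b(v)=t_b+|P_b-v|$ over $O$. As no three points are collinear, it follows that $|t_b-t_{b'}|<|P_b-P_{b'}|$ for $b\ne b'$. This has the following consequence:

$$b'\ne b,\quad v'\in[P_b,v]\setminus\{v\},\quad\phi_{b'}(v')\le\phi_b(v')\quad\Longrightarrow\quad\phi_{b'}(v)<\phi_b(v).\tag{8}$$

Indeed, the weak inequality follows from the triangle inequality. Equality would put $P_b$ and $P_{b'}$ on one ray from $v'$, with $|t_b-t_{b'}|=|P_b-P_{b'}|$.

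By (8), $b$ is a minimizer throughout its star, and the only one except possibly at its lots. Hence the stars are disjoint.

A *$K$-cut* is a subset of the points obtained by choosing at most $K$ lines, some open cells of their arrangement, and some of the at most $2K$ points on the lines. Lines partition the points in $O(N^2)$ ways, so all $K$-cuts can be listed in time $N^{O(K)}2^{O(K^2)}$.

**Lemma 4.** *There is a constant $C$ with the following property. Let $k\ge C$ be an integer and $\delta=C\ln k/\sqrt k$. Let $O'\subseteq O$ have total profit at most $W$, with each $\pi_b\le W/k$. Then there are a $\lceil C\sqrt k\,\rceil$-cut $Y$ and a partition $O'=O_0\cup O_1\cup O_2$ such that:*

- *the factories and lots of $O_1$ lie in $Y$, and those of $O_2$ lie outside $Y$;*
- *$O_0$ has profit at most $\delta W$, and each of $O_1,O_2$ has profit at most $3W/4$.*

*Proof.* Assume that $O'$ is nonempty, and consider the sets $\{b\in O':\phi_b(v)<t\}$, for $v$ in the plane and $t$ real. By Lemma 1, a set of $d$ options shattered by them satisfies $\binom d2\le3d$. So their VC-dimension is at most 7. By the ε-net theorem [14], some nonempty $R\subseteq O'$ with $|R|\le k$ meets every such set whose profit exceeds a constant times $W\ln k/k$.

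Take a square containing all points in its interior. Divide it into the cells on which the different $b\in R$ minimize $\phi_b$. This is an additively weighted Voronoi diagram, which has $O(k)$ arcs [13], counting those on the sides of the square. By (8), each cell is star-shaped about its site $P_b$, and each ray from $P_b$ meets the boundary of the cell once.

Call a segment from $P_b$ to a boundary point $v$ of its cell a *spoke*. If the star of $b'\in O'\setminus\{b\}$ meets this spoke, then either it contains $v$, or $\phi_{b'}(v)<\phi_b(v)$ by (8). The first case holds for at most one $b'$. The options in the second case form a set missed by $R$. So the stars meeting any one spoke have total profit $O(W\ln k/k)$.

Join the ends of each arc by spokes to the one or two sites whose cells it bounds. These spokes divide the square into $O(k)$ closed regions, one for each arc, and each region has at most four spokes on its boundary.

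As a point moves along an arc, its spokes sweep the region of that arc. Insert a new vertex, with its spokes, whenever the factories of $O'$ swept since the last vertex have profit exceeding $W/k$; factories at the sites are not counted. Fewer than $k$ vertices are inserted in total. A spoke contains at most two factories, so each closed region now contains factories of profit $O(W/k)$. Assign each $b\in O'$ to one region containing $P_b$.

The graph in which regions sharing a spoke are adjacent is planar. By the Lipton–Tarjan theorem [18], removing $O(\sqrt k)$ regions leaves two mutually nonadjacent groups, each with assigned profit at most $2W/3$.

Let $Y$ consist of the points in the union of the first group. Inside the square, this union is bounded by spokes of removed regions, so $Y$ is an $O(\sqrt k)$-cut. Let $O_0$ consist of the options whose stars meet a spoke of a removed region. Its profit is $O(W\ln k/\sqrt k)$.

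Every other star lies in the interior of the union or outside the union. This defines $O_1$ and $O_2$. Their profits are at most $2W/3$ and $2W/3+O(W/\sqrt k)$, respectively. □

**Algorithm 2.** A call has three arguments: a set $X$ of lots and unopened factories, a list $H$ of options already paid for, with integer residual capacities, and a depth $l$. It returns the best of the following candidates.

(i) An optimal assignment of lots in $X$ to $H$.

(ii) If $l>0$, all plans obtained as follows. Open at most $k$ options at different factories of $X$, pay their fixed charges, remove these factories from $X$, and add the options to $H$. Choose a $\lceil C\sqrt k\,\rceil$-cut $Y$. Divide each capacity in $H$ into two nonnegative integers. Combine the results of the calls of depth $l-1$ for $X\cap Y$ and $X\setminus Y$, each with its share of the capacities.

*Proof of Theorem 2.* All candidates are feasible. Suppose that the factories and lots of $O'\subseteq O$ lie in $X$ and have total profit $W$. Suppose also that other lots of $X$ can be assigned to $H$ with total margin $Z$. We claim that the call returns a value of at least

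$$Z+W-\big(\delta l+|O'|(3/4)^l\big)W.$$

If $l=0$ or $O'$ is empty, candidate (i) suffices. Otherwise open the fewer than $k$ options of $O'$ with $\pi_b>W/k$, and let them keep their lots. Apply Lemma 4 to the remaining options, and abandon $O_0$. Divide each capacity in $H$ so that the lots assigned to it on both sides of $Y$ can be served.

Apply the induction hypothesis to $O_1$ and $O_2$. Their profits are at most $3W/4$ each and at most $W$ together. So the total loss is at most

$$\delta W+\delta(l-1)W+(|O_1|+|O_2|)(3/4)^lW,$$

which proves the claim.

Start with all points, with $H$ empty and with $l=\lceil\log_{4/3}(2m/\eta)\rceil$. Choose $k=(l/\eta)^{O(1)}$ so that $\delta l\le\eta/2$. By the claim with $O'=O$, at most a fraction $\eta$ of the optimum is lost. Since $|H|\le kl$ throughout, each call makes $N^{O(kl)}$ further calls, and the total time is $N^{O(kl^2)}$.

Finally, the recursion optimizes an additive objective over a family of plans that does not depend on the costs. Running it with suitably rounded distances therefore loses only $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

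## 6. Relations to previously known methods

**I.** For uncapacitated location with a profit objective, the constant ratios of [10] and [2] are measured from a shifted reference value. They do not bound the ratio of net profits. Feige, Immorlica, Mirrokni and Nazerzadeh [12] treat net profit with capacities and arbitrary service values. That problem is inapproximable in the worst case, and their guarantees depend on the margins of the optimal solution. Theorems 1 and 2 restrict the geometry instead, and assume nothing about margins.

For total cost, there is an approximation scheme on planar graphs without capacities [9]. With capacities and mandatory demand, the standard relaxation has an unbounded gap, and stronger relaxations are needed [3]. Theorem 1 shows that it behaves quite differently for the saving.

**II.** The closest methods concern the packing of *given* sets. Sampling, together with an order of low conflict weight, is due to Chan and Har-Peled [6], building on [8] and extended in [11]. Bousquet et al. [5, Theorem 4] show that the fractional packing number of balls in a graph with no $K_h$ minor is at most $O(h\sqrt{\log h})$ times the integral one. Lemma 1 and the first half of Lemma 2 are weighted forms of these arguments. Related rounding for districts of bounded radius appears in [7].

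In our problem no sets are given, customers are divisible, and the capacities may force arbitrarily many options to tie for the same lots. Least-norm solutions of linear programs are classical [19]. The new steps are the use of such a solution to make the cores threshold sets, and the replacement of lost fringe sales, whose effect is controlled by the dual prices.

**III.** Section 5 follows the recursive separator method of Adamaszek, Har-Peled and Wiese [1]. Voronoi separators for location problems are due to Marx and Pilipczuk [20], whose exact algorithm allows prizes and costs but no capacities. Their sampled form is due to Pilipczuk, van Leeuwen and Wiese [22]. Here the diagram comes from the dual prices of the optimal transportation plan. The most profitable factories cannot be abandoned, and their sets of customers cannot be enumerated, so their capacities are divided between the subproblems.

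## 7. Illustrative example and lower bounds

We first show why the chord bounds of [15] do not suffice. Place $m$ factories on a line, two units apart, each with capacity 2 and fixed charge $3-\eta$, where $0<\eta<1/(2m)$. At each factory put a customer with shortage cost 2 and holding cost 1. Its demand is 1 with probability 1/3 and 2 otherwise. Then $u_j(y)=\min\{2y,1+y\}$ on $[0,2]$, and $\sigma^*=V=m\eta$.

A rectangle containing two points of $\{0,2\}^m$ has a side $[0,2]$. On that side the chord of $g_i$ promises a saving above 1/2 at $z_i=1$. The other coordinates can be taken from one of the two points, where they contribute nonnegatively. So every rectangular partition certifying $\sigma^*\le1/2$ has at least $2^m$ members, however small $\eta$ is.

Next we show that Theorem 1 has the right order in $h$.

**Theorem 3.** *For every large $h$ there is an instance with fixed charges and unit demands, on a network with no $K_h$ minor, with $\sigma^*=1$ and $V=\Omega(h\sqrt{\log h})$. Hence the worst-case gap of [LP] on such networks is $\Theta(h\sqrt{\log h})$.*

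*Proof.* It suffices to treat $h=\lceil30m/\sqrt{\ln m}\,\rceil$, where $m=a^2$ and $a$ is a large integer.

*The instance.* Divide $m$ factories into $a$ groups of size $a$. For each pair within a group, add a *hub* adjacent to both factories. Let $X_i$ be the set of the $a-1$ hubs adjacent to $i$. For each pair $\{i,k\}$ of factories, choose a hub of $X_i$ and a hub of $X_k$, uniformly and independently, and add a customer adjacent to these hubs. All edges have length 1.

Customer $j$ is at distance 2 from a set $N_j$ of at most four factories, and at distance at least 4 from the others. Give it demand 1 and shortage cost 3. Let $n_i$ be the number of sets $N_j$ containing $i$. Give factory $i$ capacity $n$ and fixed charge $n_i-1$.

Opening a nonempty set $A$ saves at best $|A|-\sum_j(|N_j\cap A|-1)_+$. Every two members of $A$ lie in a common $N_j$, so the sum is at least $|A|-1$. Hence $\sigma^*=1$. Taking $\lambda_i=1/4$, and $x_{ij}=1/4$ for $i\in N_j$, gives $V\ge m/4=\Omega(h\sqrt{\log h})$.

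*Reduction to colourings.* Replace each customer by a *random edge* between its hubs. This preserves any $K_h$ minor. Each branch set of such a minor contains a hub, since factories are nonadjacent and have degree less than $h-1$. At most $m^{3/2}$ edges are incident with factories. So a $K_h$ minor gives a colouring of the hubs with $h$ colours in which at most $m^{3/2}$ pairs of colours are not joined by a random edge.

There are at most $\exp(m^{3/2}\ln m)$ colourings. We show that each has this property with probability at most $\exp(-m^{1.6})$.

*Finding good colours.* Fix a colouring. Let $q_{iP}$ be the fraction of $X_i$ that has colour $P$, and put $W_P=\sum_iq_{iP}$. With $w=2m/h$, call $P$ *light* if $W_P\le w$. At least $h/2$ colours are light.

Let $0<\delta\le1/2$. Suppose that $s$ factories of one group each have a light colour $P$ with $q_{iP}>1-\delta$. Any one colour occurs for at most $2w$ of them. So at least $s(s-2w)/2$ pairs of them have different colours, and the hub of such a pair has the wrong colour for one of its two factories. Hence $s(s-2w)/2\le s\delta a$. For $\delta\ge\delta_0=w/a$ this gives

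$$s\le2\delta a+2w\le4\delta a.\tag{9}$$

Discard the light colours that have $q_{iP}>1-\delta_0$ for some $i$. By (9) there are at most $4wa\le h/4$ of them. Let $\psi(q)=-\ln(1-q)$ and $\Psi_P=\sum_i\psi(q_{iP})$. For $q\le1-\delta_0$,

$$\psi(q)\le2q+\int_{\delta_0}^{1/2}\mathbf 1[q>1-\delta]\,\frac{d\delta}\delta.$$

Summing over the $a$ groups and using (9), we see that the remaining light colours satisfy $\sum_P\Psi_P\le2m+2a^2=4m$. So at least $h/8$ colours are *good*, meaning that $W_P\le2m/h$ and $\Psi_P\le32m/h$.

*The probability estimate.* Let $P\ne Q$ be good. The random edge of $\{i,k\}$ joins them with probability $p_{ik}=q_{iP}q_{kQ}+q_{iQ}q_{kP}$. Since $\psi$ is convex, $\psi(0)=0$ and $q_{iP}+q_{iQ}\le1$, we have

$$\psi(p_{ik})\le q_{iP}\psi(q_{kQ})+q_{iQ}\psi(q_{kP}).$$

So $P$ and $Q$ remain unjoined with probability at least

$$\exp(-W_P\Psi_Q-W_Q\Psi_P)\ge\exp(-128m^2/h^2)\ge m^{-0.15}.$$

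The expected number of unjoined pairs is thus at least $m^{1.8}$ for large $m$. This number changes by at most 1 when one of the $\binom m2$ independent edges is changed. By the bounded differences inequality [21], it falls to $m^{3/2}\le m^{1.8}/2$ with probability at most $\exp(-m^{1.6})$. Hence some outcome has no $K_h$ minor. The matching upper bound is Theorem 1. □

*Remark 3.* The union bound over colourings is in the style of [4]. If every edge between a factory and a hub is subdivided once, the balls of radius 3 around the factories meet pairwise, and no node lies in more than four of them. So the bound $O(h\sqrt{\log h})$ of [5, Theorem 4] also has the optimal order.

Finally, the plane cannot be replaced by space. The reduction combines the encoding of independent set by thin margins (cf. [12]) with the classical fact that the moment curve has a complete Delaunay graph.

**Theorem 4.** *Let $\beta>0$ be fixed. For Euclidean distances in $\mathbb R^3$, no polynomial-time algorithm always finds a plan saving at least $\sigma^*/m^{1-\beta}-1$, unless P = NP. This holds with fixed charges, deterministic demands and polynomially bounded data.*

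*Proof.* Take a graph on $\{1,\dots,m\}$ without isolated vertices, with independence number $\alpha$. Put factory $i$ at $P_i=(i,i^2,i^3)$. For an edge $j=\{i,k\}$, the polynomial

$$(t-i)^2(t-k)^2\big(t^2+2(i+k)t+1+3i^2+4ik+3k^2\big)$$

has the form $t^6+t^4+(\text{a polynomial of degree at most }3)$. It therefore equals $|(t,t^2,t^3)-C_j|^2-R_j^2$ for some half-integral point $C_j$ and some $R_j\ge0$. Factories $i$ and $k$ are at distance $R_j$ from $C_j$, and all others are at distance at least $\sqrt{R_j^2+1}$.

Put a customer at $C_j$, with a rational shortage cost $\xi_j$ between $R_j+1/(4R_j+2)$ and $\sqrt{R_j^2+1}$. Give it a polynomially bounded integer demand $D_j$ such that $M_j=D_j(\xi_j-R_j)\ge2$. Give each factory capacity $\sum_jD_j$ and a rational fixed charge $r_i\ge0$ with $1\le\sum_{j\ni i}M_j-r_i\le2$.

An independent set $A$ saves at least $|A|$, so $\sigma^*\ge\alpha$. Any open set $A$ spanning $e(A)$ edges saves at most $2(|A|-e(A))$. Deleting one end of each such edge turns a plan with saving $\sigma$ into an independent set of size at least $\sigma/2$.

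A single vertex is also independent, so we obtain an independent set of size at least $(\sigma+1)/3$. The stated guarantee would thus approximate $\alpha$ within a factor $3m^{1-\beta}$, which is NP-hard [24]. □

## 8. Conclusions

Excluding a minor from the transportation network makes a fixed fraction of the optimal saving attainable, despite hard capacities, economies of scale and thin margins. The guarantee is purely multiplicative for piecewise linear data, and carries an additive error otherwise. The standard relaxation certifies it, with a gap of exact order $h\sqrt{\log h}$. In the Euclidean plane almost the whole saving can be obtained at a quasi-polynomial price, while in three dimensions no fixed fraction can be guaranteed unless P = NP.

We have not optimized the constant 120, and we have made no computational tests. Theorem 3 limits the relaxation and not all algorithms. Whether planar networks admit a polynomial-time approximation scheme for the saving remains open.
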